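\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\widetilde{\mathcal E}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tH}{\widetilde H}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\is}{\mathbin{\bullet}}
\newcommand{\Lb}{[\![}
\newcommand{\Rb}{]\!]}
\newcommand{\pre}{I_{\Lb0,\tau\Lb}}

\begin{document}
\title{A short proof of the decomposition of the Snell envelope\\ under a random horizon}
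\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\tau$ be a finite random time whose Az\'ema supermartingale in a filtration $\F$ is positive, and let $\G$ be the progressive enlargement of $\F$ by $\tau$. Choulli and Alsheyab wrote the $\G$-Snell envelope of a reward stopped at $\tau$ in terms of an $\F$-Snell envelope and explicit integrals. They gave one formula under the original probability and another, on a bounded horizon, under an equivalent probability. The reward is locally integrable, and is either nonnegative or bounded above by an integrable variable. Under these assumptions we derive both formulas at once, from one conditional expectation and one integration by parts. The proof needs no truncation, no path regularity of the reward and no previously known $\G$-martingale. We make explicit two things that the formulas require: a term on $\{\tau=0\}$ and the value of the $\F$-reward at infinity. For c\`adl\`ag rewards of class (D), the correspondence between optimal times follows in a few lines.
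\end{abstract}

\section{Introduction}

Let $(\Omega,\cF,P)$ be a complete probability space with a filtration $\F=(\cF_t)_{t\ge0}$ satisfying the usual conditions. Let $\tau$ be a finite random time, such as a default time, with $G_t:=P(\tau>t\,|\,\cF_t)$ positive. An agent who observes $\F$, and sees $\tau$ when it happens, works in the progressively enlarged filtration $\G=(\cG_t)_{t\geq0}$. For a $\G$-optional reward $X$ stopped at $\tau$, the value of the agent's stopping problem at a stopping time $\nu$ is
\begin{equation}\label{problem}
\cS^{\G}_\nu:=\esssup\big\{E[X_\theta\,|\,\cG_\nu]:\ \theta\ge\nu\ \text{a finite $\G$-stopping time}\big\}.
\end{equation}
The main theorem of Choulli and Alsheyab \cite[Theorem 3.5]{CA}, first given in \cite{AC}, decomposes $\cS^\G$ into a rescaled $\F$-Snell envelope and three integrals. It also gives a second decomposition, on $[0,T]$, under a probability $\tQ$ built from $\tau$. The reward is locally integrable, and it is nonnegative or its supremum has an integrable positive part. For the application to reflected backward equations, see \cite{CA2}.

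The proof in \cite{CA} compensates the payment made at $\tau$ before it takes expectations. It therefore needs two families of $\G$-martingales from \cite{CDV}, their martingale property under both $P$ and $\tQ$, and the construction of $\tQ$ from \cite{CY}. It treats bounded rewards under $P$, then bounded rewards under $\tQ$, and then passes to the limit. A separate lemma supplies three identities of stochastic calculus. We replace this by three observations.
\begin{enumerate}
\item Without compensation, the positive and negative parts of the reward can be projected on $\F$ separately. No boundedness is needed, so there is no limit to take.
\item A change of measure only multiplies the reward by a weight, so one computation covers $P$ and $\tQ$. For the reward $1$, the same computation shows that $\tQ$ is a probability.
\item All the integrals in both formulas come from expanding a single quotient, and this is done in $\F$.
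\end{enumerate}

Reducing a stopping problem to $\F$ before $\tau$ is an old idea. It rests on facts in \cite{Jeulin} and \cite[XX.75]{DMM}, and appears for American and game options in Szimayer \cite{Szimayer} and Bielecki, Cr\'epey, Jeanblanc and Rutkowski \cite{BCJR}. For general random times, see Aksamit, Li and Rutkowski \cite{ALR} and Li, Liu and Rutkowski \cite{LLR}. The latter paper also computes the survival process after a change of measure, which is close to our second observation. Our Lemma \ref{transfer} is a weighted form of the classical pricing formula of credit risk; see \cite[Lemma 2.9 and Corollary 2.10]{AJ} and \cite[Lemma 2.2]{LLR}. For later work on reflected equations and games, see \cite{OE} and its references. We know of no derivation of the two decompositions other than that of \cite{AC,CA}. The formulas belong to those authors, and our contribution is the shorter route to them. The classical lemmas that carry the argument are proved here in full.

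Section \ref{sec2} fixes the notation and lists the standard tools. Section \ref{sec3} proves the decompositions and deduces the result of \cite{CA} on optimal times. Section \ref{sec4} concludes, and the appendix proves two elementary lemmas.

\section{Notation and the model of the random horizon}\label{sec2}

\subsection{Conventions and standard tools}

We write $h\is Y_t:=\int_{(0,t]}h\,dY$, so integrals, and likewise brackets, vanish at time $0$. The integral is pathwise when $Y$ has finite variation. The process $Y$ stopped at $\sigma$ is $Y^\sigma$, and $\cE(Y)$ is the stochastic exponential. We use the following rules for semimartingales $Y,Y'$ and adapted c\`adl\`ag processes $F$ of finite variation \cite[I.4 and II.8]{JS}:
\begin{equation}\label{rules}
\begin{gathered}
YY'=Y_0Y'_0+Y_-\is Y'+Y'_-\is Y+[Y,Y'],\qquad [h\is Y,Y']=h\is[Y,Y'],\\
[F,Y]=\Delta Y\is F,\qquad \cE(Y)\cE(Y')=\cE(Y+Y'+[Y,Y']).
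\end{gathered}
\end{equation}
Here $h$ is predictable and locally bounded. A conditional expectation is the difference of those of the positive and negative parts, whenever one of the two is finite.

Snell envelopes are defined by essential suprema as in \eqref{problem}. In $\G$ the supremum runs over finite stopping times. In $\F$ the value $+\infty$ is allowed, and we specify the reward there. If the reward is stopped at a constant $T$, then so is its envelope, and only stopping times bounded by $T$ matter.

\subsection{The random time and the enlarged filtration}

Put $D:=I_{\Lb\tau,\infty\Lb}$, $\cG^0_t:=\cF_t\vee\sigma(D_s,\,s\le t)$ and $\cG_t:=\bigcap_{s>t}\cG^0_s$. Let $G$ and $\tG$ be the $\F$-optional projections of $\pre$ and $I_{\Lb0,\tau\Rb}$. Let $A:=D^{o,\F}$ be the dual $\F$-optional projection of $D$, and put $m:=G+A$. As in \cite{CA}, the standing assumption is
\begin{equation}\label{standing}
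G>0\quad\text{and}\quad\tau<\infty\qquad P\text{-a.s.}
\end{equation}
With $G_\infty:=0$, the definitions of the two projections say that
\begin{align}
E[\eta\, I_{\{\sigma<\tau\}}]&=E[\eta\, G_\sigma],\label{proj}\\
E[h_\tau I_{\{\tau>0\}}]&=E[h\is A_\infty],\label{dual}
\end{align}
for every $\F$-stopping time $\sigma$, every $\cF_\sigma$-measurable $\eta\geq0$ and every $\F$-optional $h\geq0$.

The jump process of a dual optional projection is the optional projection of the jump process, so $\Delta A=\tG-G$ and $\Delta m=\tG-G_-$. A positive c\`adl\`ag supermartingale has positive left limits. Hence the paths of $G$, and of $\tG\ge G$, are bounded away from $0$ on compact intervals. For these general facts see \cite[Chapter VI]{DM}. Define
\begin{equation}\label{objects}
\begin{gathered}
\Lambda:=\tG^{-1}\is A,\qquad N^\G:=D-\Lambda^\tau,\qquad \mathcal T(m):=\big(m-\tG^{-1}\is[m,m]\big)^\tau,\\
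\tE:=\cE(-\Lambda),\qquad \tZ:=1/\cE(G_-^{-1}\is m).
\end{gathered}
\end{equation}
It is known that $N^\G$ and $\mathcal T(m)$ are $\G$-local martingales \cite{CDV,ACJ}, but we do not use this. One classical fact serves to interpret integrals against $\mathcal T(m)$: an $\F$-semimartingale stopped at $\tau$ is a $\G$-semimartingale \cite{Jeulin}. For a c\`agl\`ad $\F$-adapted integrand, the $\G$-integral is then the $\F$-integral stopped at $\tau$, since both are limits of the same Riemann sums.

The following factorisation is known \cite{Kardaras,JL,CY}.

\begin{lemma}\label{factor}
We have $\tE>0$, $\ \tZ G=G_0\tE$ and $\tZ\is A=G_0(1-\tE)$.
\end{lemma}

\begin{proof}
Since $1-\Delta\Lambda=G/\tG>0$, we have $\tE=\tE_-G/\tG>0$. By \eqref{rules} and $G_-+\Delta m=\tG$,
\[
\cE(G_-^{-1}\is m)\,\tE=\cE\big(G_-^{-1}\is m-G_-^{-1}\tG\is\Lambda\big)=\cE(G_-^{-1}\is G)=G/G_0 .
\]
Thus $\tZ=G_0\tE/G=G_0\tE_-/\tG$ on $(0,\infty)$, and $\tZ\is A=G_0\tE_-\is\Lambda=G_0(1-\tE)$.
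\end{proof}

\section{Optimal stopping up to the random horizon}\label{sec3}

The first subsection carries stopping times and expected rewards from $\G$ to $\F$. The second proves the main theorem, and the third treats optimal times.

\subsection{From $\G$-rewards to $\F$-rewards}

The first lemma is classical in substance \cite[XX.75]{DMM}. Its proof is in the appendix.

\begin{lemma}\label{times}
{\rm(a)} For every $\G$-stopping time $\theta$ there is an $\F$-stopping time $\bar\theta$ with $\bar\theta\wedge\tau=\theta\wedge\tau$. Two $\F$-stopping times satisfy $\sigma\wedge\tau\le\sigma'\wedge\tau$ a.s.\ if and only if $\sigma\le\sigma'$ a.s. In particular, $\bar\theta$ is unique and increases with $\theta$.

\noindent{\rm(b)} The $\sigma$-fields $\cG_\theta$ and $\cF_{\bar\theta}$ have the same trace on $\{\theta<\tau\}=\{\bar\theta<\tau\}$.
\end{lemma}

From now on $X$ is a real $\G$-optional process with $X=X^\tau$. Let $X^\F$ be $\F$-optional and $k^{(pr)}$ be $\F$-progressive, with
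\begin{equation}\label{pair}
X=X^\F\ \text{ on }\Lb0,\tau\Lb,\qquad X_\tau=k^{(pr)}_\tau .
\end{equation}
This pair is part of the statement of the theorem in \cite{CA}. Its existence is classical \cite[Lemma 4.4]{Jeulin}, and we use nothing about it beyond \eqref{pair}. We assume that there are $\G$-stopping times $\theta_j\uparrow\infty$ with
\begin{equation}\label{local}
E\big[|X_\tau|I_{\{0<\tau\le\theta_j\}}\big]<\infty .
\end{equation}
This holds when $X$ is c\`adl\`ag and $\sup_{s\le\cdot}|X_s|$ is $\G$-locally integrable, which is the assumption of \cite{CA}.

Let $\kappa^{\pm}$ be the conditional expectation of $(k^{(pr)})^\pm$ given the $\F$-optional $\sigma$-field, under the probability $P\otimes dD$ on $\Omega\times[0,\infty)$. By \eqref{dual},
\begin{equation}\label{kappa}
E[h_\tau X_\tau^\pm I_{\{\tau>0\}}]=E[(h\kappa^\pm)\is A_\infty]\qquad\text{for every $\F$-optional }h\ge0 .
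\end{equation}
Taking $h=I_{\Lb0,\bar\theta_j\Rb}$ shows that $\kappa^\pm\is A$ is integrable at $\bar\theta_j$. Moreover $\bar\theta_j\uparrow\infty$ by Lemma \ref{times}(a), because $(\sup_j\bar\theta_j)\wedge\tau=\tau$. So the processes $\kappa^\pm\is A$ are finite. Put
\[
k:=\kappa^+-\kappa^-,\qquad k^{(\F)}:=k^{(pr)}-k,
\]
with $k:=0$ where $\kappa^++\kappa^-=\infty$. The process $k$ is the $k^{(op)}$ of \cite{CA}.

A \emph{weight} is an $\F$-semimartingale $Z$ with $Z>0$ and $Z_->0$. To a weight we attach
\begin{equation}\label{weight}
H:=ZG,\qquad B:=Z\is A,\qquad V:=k\is B,\qquad R:=HX^\F+V,
\end{equation}
with $R_\infty:=V_\infty$ where this limit exists in $[-\infty,\infty]$.

\begin{lemma}\label{transfer}
Let $\nu\le\theta$ be $\G$-stopping times, with $\nu$ bounded and $\theta$ finite. Put $\rho:=\bar\nu$, $\sigma:=\bar\theta$ and $\xi:=Z_{\theta\wedge\tau}X_\theta$. If $\xi^+$ or $\xi^-$ is integrable, then $R_\sigma$ is well defined, $E[\xi I_{\{\tau>0\}}]=E[R_\sigma]$, and
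\begin{equation}\label{key}
E[\xi\,|\,\cG_\nu]=\frac{E[R_\sigma\,|\,\cF_\rho]-V_\rho}{G_\rho}\qquad\text{on }\{\nu<\tau\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{times}(a), $\rho$ is bounded and $\rho\le\sigma$. Let $V^{[\pm]}:=\kappa^\pm\is B$ and $R^{[\pm]}:=H(X^\F)^\pm+V^{[\pm]}$, with $R^{[\pm]}_\infty:=V^{[\pm]}_\infty$. By \eqref{pair},
\[
I_{\{\nu<\tau\}}\xi^\pm=Z_\sigma(X^\F_\sigma)^\pm I_{\{\sigma<\tau\}}+Z_\tau X_\tau^\pm I_{\{\rho<\tau\le\sigma\}} .
\]
Let $C\in\cF_\rho$. Apply \eqref{proj} to the first term, and \eqref{kappa} with $h=ZI_CI_{\Rb\rho,\sigma\Rb}$ to the second. Then apply \eqref{proj} at $\rho$. This gives
\[
E\big[I_CI_{\{\nu<\tau\}}\xi^\pm\big]=E\big[I_C(R^{[\pm]}_\sigma-V^{[\pm]}_\rho)\big]
=E\Big[I_CI_{\{\nu<\tau\}}\frac{E[R^{[\pm]}_\sigma\,|\,\cF_\rho]-V^{[\pm]}_\rho}{G_\rho}\Big].
\]
Every integrand is nonnegative, so no integrability is needed. By Lemma \ref{times}(b), this is \eqref{key} for $(\xi^\pm,R^{[\pm]},V^{[\pm]})$. With $\nu=0$ and $C=\Omega$, the first equality reads $E[\xi^\pm I_{\{\tau>0\}}]=E[R_\sigma^{[\pm]}]$. One of these two numbers is finite, so we may subtract the identities for the two signs.
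\end{proof}

\subsection{The structure of the value process}

We prove the identities below at every bounded $\G$-stopping time $\nu$. On $\{\nu<\tau\}$ we have $\nu=\bar\nu$, and there an $\F$-envelope is evaluated at $\bar\nu$. When the envelopes are represented by optional processes, the optional section theorem turns these identities into indistinguishability.

\begin{theorem}[{Choulli and Alsheyab \cite[Theorem 3.5]{CA}}]\label{main}
Assume \eqref{standing}, and let $X=X^\tau$ be a $\G$-optional process satisfying \eqref{local}.

\noindent{\rm(a)} Suppose that $X\ge0$ or $E[\sup_{t\geq 0}X_t^+]<\infty$. Let $\cS^\F$ be the $(\F,P)$-Snell envelope of $\widetilde X^\F:=X^\F G+k\is A$, where $\widetilde X^\F_\infty:=k\is A_\infty$. Then
\begin{equation}\label{formulaP}
\cS^\G=\frac{\cS^\F}{G}\pre+\frac{(k\is A)_-}{G_-^2}\is\mathcal T(m)+k^{(\F)}\is D+\Big(k+\frac{k\is A}{G}\Big)\is N^\G+X_0I_{\{\tau=0\}} .
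\end{equation}

\noindent{\rm(b)} Let $T\in(0,\infty)$. Then $\tQ:=\tZ_{T\wedge\tau}\cdot P$ is a probability. Suppose that $X\ge0$ or $E^{\tQ}[\sup_{t\le T}X_t^+]<\infty$. Let $\widetilde\cS^\F$ be the $(\F,P)$-Snell envelope of $(X^\F\tE-k\is\tE)^T$. Then the $(\G,\tQ)$-Snell envelope of $X^T$ is
\begin{equation}\label{formulaQ}
\cS^{\G,\tQ}=\frac{\widetilde\cS^\F}{\tE^T}(\pre)^T+k^{(\F)}\is D^T+\Big(k-\frac{k\is\tE}{\tE}\Big)\is(N^\G)^T+X_0I_{\{\tau=0\}} .
\end{equation}
\end{theorem}

\begin{remark}\label{precisions}
The theorem contains that of \cite{CA}, where $X$ is also c\`adl\`ag. We have made two points of the statement explicit.

(i) The term $X_0I_{\{\tau=0\}}$ is not printed in the two formulas of \cite{CA}. It vanishes when $\tau>0$. In general it is needed: on $\{\tau=0\}$ the envelope equals $X_0$ and all the other terms are zero.

(ii) In (a), the $\F$-problem must allow $\sigma=\infty$, which corresponds to stopping at $\tau$, and its reward there must be $k\is A_\infty$. For example, let $\F$ be trivial, let $\tau$ be standard exponential and let $X_t=-e^tI_{\{t<\tau\}}$. Then $\cS^\G=0$ and $k=0$, but $\widetilde X^\F_t=-1$ for every finite $t$. So \eqref{formulaP} would fail with finite $\F$-stopping times alone. If $X\ge0$, finite times give the same envelope by Fatou's lemma, since $0\le\widetilde X^\F_\sigma\le\liminf_j\widetilde X^\F_{\sigma\wedge j}$.
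\end{remark}

The proof uses one more lemma, a quotient rule in $\F$, which is proved in the appendix. For a weight $Z$, complete \eqref{weight} by
\[
U:=\frac VH,\qquad n:=H+B,\qquad \tH:=Z\tG,\qquad \widehat n:=n-\tH^{-1}\is[n,n].
\]

\begin{lemma}\label{quotient}
For every weight, $\displaystyle U=(k+U)\is\Lambda-\frac{U_-}{H_-}\is\widehat n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The proof has three parts, and treats (a) and (b) together.

\smallskip\noindent{\bf Part 1. The two weights.} We make the choices in the following table. The second row comes from Lemma \ref{factor}.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccc|cccc}
 &Z&Q&\text{horizon}&H&B&n&R\\ \hline
\text{(a)}&1&P&T=\infty&G&A-A_0&m-A_0&\widetilde X^\F\\
\text{(b)}&\tZ&\tQ&T<\infty&G_0\tE&G_0(1-\tE)&G_0&G_0(X^\F\tE-k\is\tE)
\end{array}
\]
In case (b), apply Lemma \ref{transfer} to the constant reward $1$, for which $V=B$ and $R=H+B=G_0$. For $s\le t$ it gives
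\[
E[Z_{t\wedge\tau}\,|\,\cG_s]=\frac{G_0-B_s}{G_s}=\frac{H_s}{G_s}=Z_s\qquad\text{on }\{s<\tau\}.
\]
On $\{\tau\le s\}$ we have $Z_{t\wedge\tau}=Z_{s\wedge\tau}$. So $Z^\tau$ is a positive $\G$-martingale starting at $1$, and $\tQ$ is a probability equivalent to $P$. In both cases, $Z^\tau$ is the density process of $Q$ up to $T$.

\smallskip\noindent{\bf Part 2. The supremum.} Let $\cS$ be the $(\G,Q)$-envelope of $X$ and $\cS^R$ the $(\F,P)$-envelope of $R$, both with horizon $T$. Fix a bounded $\G$-stopping time $\nu\le T$ and put $\rho:=\bar\nu$. Let $\theta$ be a finite $\G$-stopping time with $\nu\le\theta\le T$. Since $E[Z_{\theta\wedge\tau}X_\theta^\pm]=E^Q[X_\theta^\pm]$, the hypotheses allow us to use Lemma \ref{transfer}. With Bayes' formula it gives
\[
E^Q[X_\theta\,|\,\cG_\nu]=\frac{E[Z_{\theta\wedge\tau}X_\theta\,|\,\cG_\nu]}{Z_\rho}=\frac{E[R_{\bar\theta}\,|\,\cF_\rho]}{H_\rho}-U_\rho\qquad\text{on }\{\nu<\tau\}.
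\]
On $\{\nu\ge\tau\}$ the left side equals $X_\tau$. As $\theta$ varies, $\bar\theta$ runs through exactly the $\F$-stopping times $\sigma$ with $\rho\le\sigma\le T$. Indeed, $\rho\le\bar\theta\le T$ by Lemma \ref{times}(a), and a given $\sigma$ comes from $\theta=(\sigma\wedge\tau)\vee\nu$. Taking essential suprema, we obtain
\begin{equation}\label{reduced}
\cS=\Big(\frac{\cS^R}{H}-U\Big)\pre+X_\tau D\qquad\text{up to time }T.
\end{equation}

\smallskip\noindent{\bf Part 3. The integrals.} Since $U_0=0$, we have the pathwise identities
\[
-U\pre=U\is D-U^\tau,\qquad X_\tau D=k^{(\F)}\is D+k\is D+X_0I_{\{\tau=0\}} .
\]
Insert them in \eqref{reduced}, expand $U^\tau$ by Lemma \ref{quotient}, and recall that $N^\G=D-\Lambda^\tau$. Up to time $T$, this gives
\begin{equation}\label{both}
\cS=\frac{\cS^R}{H}\pre+\frac{U_-}{H_-}\is\widehat n^{\,\tau}+k^{(\F)}\is D+(k+U)\is N^\G+X_0I_{\{\tau=0\}} .
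\end{equation}
In case (a), $U=(k\is A)/G$ and $\widehat n^{\,\tau}=\mathcal T(m)-A_0$, so \eqref{both} is \eqref{formulaP}. In case (b), $n$ is constant in time, so the second term vanishes. The positive $\cF_0$-measurable factor $G_0$ cancels, leaving $\cS^R/H=\widetilde\cS^\F/\tE$ and $U=-(k\is\tE)/\tE$. So \eqref{both} is \eqref{formulaQ} up to time $T$, and both sides of \eqref{formulaQ} are stopped at $T$.
\end{proof}

\subsection{Optimal times in $\G$ and in $\F$}

Suppose that $X$ is c\`adl\`ag and of class (D): the variables $X_\theta$, for $\theta$ a finite $\G$-stopping time, are uniformly integrable. Then $X_\tau$ is integrable, so \eqref{local} holds. A $\G$-stopping time $\theta\le\tau$ is \emph{optimal} if it maximises $E[X_\theta]$. Requiring $\theta\le\tau$ does not change the value, and it is needed to speak of a largest optimal time. An $\F$-stopping time $\sigma\le\infty$ is \emph{optimal} if it maximises $E[\widetilde X^\F_\sigma]$. In \cite{CA}, optimality is expressed through the classical equivalent criterion \cite{ElKaroui}: the envelope is a uniformly integrable martingale up to that time and meets the reward there.

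\begin{theorem}[{\cite[Section 3.3]{CA}}]\label{optimal}
Assume \eqref{standing}, and let $X=X^\tau$ be $\G$-adapted, c\`adl\`ag and of class {\rm(D)}.

\noindent{\rm(a)} The $\G$-problem has an optimal time if and only if the $\F$-problem has one. In that case both have a smallest optimal time, and $\theta^\G_*=\theta^\F_*\wedge\tau$.

\noindent{\rm(b)} The $\G$-problem has a largest optimal time if and only if the $\F$-problem has one. In that case $\widetilde\theta^{\,\G}=\widetilde\theta^{\,\F}\wedge\tau$.
\end{theorem}

\begin{proof}
By Lemma \ref{times}(a), $\sigma\mapsto\sigma\wedge\tau$ is an order isomorphism from the $\F$-stopping times onto the $\G$-stopping times bounded by $\tau$. By Lemma \ref{transfer} with $Z=1$,
\[
E[X_{\sigma\wedge\tau}]=E[\widetilde X^\F_\sigma]+E[X_0I_{\{\tau=0\}}].
\]
So this map restricts to an order isomorphism between the two sets of optimal times.

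It remains to find a smallest optimal time in $\G$ when there is an optimal one. If $\theta$ and $\theta'$ are optimal, then so is $\theta\wedge\theta'$, because $X_{\theta\wedge\theta'}+X_{\theta\vee\theta'}=X_\theta+X_{\theta'}$. Hence some sequence of optimal times decreases to the essential infimum of all of them. This limit is optimal by right-continuity and uniform integrability.
\end{proof}

\section{Conclusion}\label{sec4}

For a finite random time with $G>0$, the two decompositions of Choulli and Alsheyab are the cases $Z=1$ and $Z=\tZ$ of the single identity \eqref{both}. The stopping problem enters only through \eqref{reduced}, and the integrals come from expanding the quotient $U$. This also explains why the formula under $\tQ$ is shorter: the weight $\tZ$ makes $ZG+Z\is A$ constant in time. We have not considered the case where $G$ vanishes, nor the existence of a smallest optimal time for rewards that are not c\`adl\`ag.

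\appendix
\section{Proofs of Lemmas \ref{times} and \ref{quotient}}

\begin{proof}[Proof of Lemma \ref{times}]
(a) For rational $r>0$ we have $\{\theta<r\}\in\cG_r^0$. On $\{r<\tau\}$ the variables $D_s$, $s\le r$, vanish, so there $\{\theta<r\}$ coincides with some $C_r\in\cF_r$. Put $\bar\theta(\omega):=\inf\{r:\omega\in C_r\}$. This is an $\F$-stopping time, since $\{\bar\theta<t\}=\bigcup_{r<t}C_r$. For $r<\tau(\omega)$, we have $\omega\in C_r$ if and only if $\theta(\omega)<r$. Hence $\bar\theta\wedge\tau=\theta\wedge\tau$.

If $\sigma\wedge\tau\le\sigma'\wedge\tau$, then $\{\sigma'<\sigma\}\cap\{\sigma'<\tau\}$ is null. By \eqref{proj}, $E[I_{\{\sigma'<\sigma\}}G_{\sigma'}]=0$, and $G>0$ gives $\sigma\le\sigma'$ a.s. The converse is clear.

(b) Let $\Gamma\in\cG_\theta$, and let $\theta'$ equal $\theta$ on $\Gamma$ and $\infty$ elsewhere. On $\{\theta<\tau\}$, the set $\Gamma$ coincides with $\{\overline{\theta'}=\bar\theta\}\in\cF_{\bar\theta}$. Conversely, if $C\in\cF_{\bar\theta}$, then $C\cap\{\theta<\tau\}\in\cG_\theta$, because $\theta=\bar\theta$ on $\{\theta<\tau\}$.
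\end{proof}

\begin{proof}[Proof of Lemma \ref{quotient}]
Since $\Delta B=Z(\tG-G)$, we have $\tH=H+\Delta B=H_-+\Delta n$. Also $B=\tH\is\Lambda$. As $H$ and $H_-$ are positive, $U$ is an $\F$-semimartingale, with $U_0=0$. Integrate by parts in $UH=k\is B$, using $H=n-B$ and $U_-\is B+[U,B]=U\is B$. This gives
\begin{equation}\label{parts}
H_-\is U+[U,n]=(k+U)\tH\is\Lambda-U_-\is n .
\end{equation}
To eliminate $[U,n]$, take the bracket of both sides with $n$, as one does to invert a Girsanov transform. By \eqref{rules},
\[
\tH\is[U,n]=(k+U)\tH\Delta n\is\Lambda-U_-\is[n,n].
\]
Integrate $\tH^{-1}$ against this identity and subtract the result from \eqref{parts}. Since $\tH-\Delta n=H_-$, we obtain
\[
H_-\is U=(k+U)H_-\is\Lambda-U_-\is\widehat n .
\]
Integrating $H_-^{-1}$ against both sides proves the lemma.
\end{proof}

\end{document}
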